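# OPTIMAL SMOOTHING FOR VARIABLE SELECTION IN QUANTILE REGRESSION WITH ELASTIC NET PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** High-dimensional regression data often combine correlated predictors with heavy-tailed errors. For such data, Chen, Kong and Xu proposed smoothing quantile regression with elastic net penalty (SQEN). Their model selection theorem needs a small smoothing parameter $\delta$ and a sample size $n\gg s^3$, where $s$ of the $p$ coefficients are nonzero. We determine what SQEN needs on fixed designs. For bounded covariates, under their distributional and correlation assumptions, $n\gtrsim s^2\log p$ suffices, and this order is optimal. For identically distributed errors and centered designs satisfying the usual irrepresentable conditions, a larger $\delta$ lowers the requirement to $n\gtrsim s\log p$. In this whole range, for errors of tail index $\alpha<2$, the worst-case signal strength needed by the best tuned SQEN has the exact order
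$$\sqrt{\frac{\log p}{n}}\,\max\Big\{1,\frac{s^2\log p}{n}\Big\}^{1/\alpha-1/2}.$$
The proofs rest on a likelihood ratio inequality for the fitted values, which linearizes the scores uniformly in $\delta$ and allows collinear signal covariates.

**Key words:** *smoothing quantile regression, elastic net penalty, sign consistency, sample complexity, heavy-tailed noise*

**Mathematics Subject Classification:** *62J07, 62J05, 62F35, 60E15*

## 1 Introduction

In many applications the number $p$ of predictors exceeds the number $n$ of observations, while only $s$ predictors influence the response. A basic question is how many observations, and how strong a signal, a given method needs to find exactly these $s$ predictors.

For least squares the question is well understood. Tibshirani [15] introduced the LASSO, and Zhao and Yu [18] and Wainwright [16] described its sign consistency through the irrepresentable condition. Zou and Hastie [19] added a quadratic penalty to handle collinearity, and Jia and Yu [7] studied the resulting elastic irrepresentable condition. These analyses use the linearity of the score.

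The quantile loss of Koenker and Bassett [8] tolerates heavy tails, but its score is discontinuous. Belloni and Chernozhukov [2] obtained rates and screening properties under the $l_1$ penalty, and Fan et al. [5] proved model selection consistency on fixed designs. Chen et al. [4] extended the latter theorem to SQEN, which combines the quantile Huber loss of [1] with the elastic net. With unweighted penalties and bounded covariates, both theorems require $s^3\log^2n=o(n)$. At the usual penalty level $\sqrt{(\log p)/n}$ they require $s^4\log^4 n=o(n\log p)$.

Other selection results for robust losses mostly concern random designs and adaptive or nonconvex penalties. Tan et al. [14] proved the oracle property for reweighted convolution-smoothed quantile regression. For Huber-type losses, the oracle results of Loh [10] and Pan et al. [12] assume $n\gtrsim\max\{s^2,s\log p\}$, and the sign consistency result of Hermann and Holzmann [6] assumes $n\gtrsim s^2\log p$. Their settings and ours are not nested. On fixed designs, Sun et al. [13] use $n\gtrsim s^2\log p$ already for estimation by the Huber LASSO.

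This paper gives matching upper and lower bounds for SQEN. Let $\kappa$ bound the entries of the design, and let $\sigma_\delta^2$ be the second moment of the smoothed score.

- The conclusions of [4, Theorem 3.2] hold for $n\gtrsim\kappa^2s^2\log p$ at the usual penalty level (Theorem 3.4).
- For identically distributed errors and centered columns, every $\delta>0$ is allowed, and $n\gtrsim\kappa^2(s+s^2\sigma_\delta^2)\log p$ suffices (Theorem 4.1). The term $s^2\sigma_\delta^2$ is necessary, however strong the signal is (Theorem 4.2).
- Optimizing over all three tuning parameters gives the exact order of the required signal strength (Theorem 4.3).

Section 2 describes the model and proves the likelihood ratio inequality. Section 3 derives the statistical properties for general errors. Section 4 finds the optimal smoothing, and Section 5 concludes.

## 2 Elastic-Net Penalized Smoothing Quantile Regression

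In this section we fix the notation and establish a monotonicity property of the fitted values.

Consider the model
$$y=X\beta^*+\varepsilon,$$
where $X=(X_1,\dots,X_p)$ is a fixed $n\times p$ matrix with $\|X_j\|_2=\sqrt n$ and $|x_{ij}|\le\kappa$, so that $\kappa\ge1$. The errors are independent, and their distribution functions satisfy $F_i(0)=\tau\in(0,1)$. Put $\tau_0=\min\{\tau,1-\tau\}$.

The nonzero coefficients are the first $s$, where $1\le s<p$. They form the vector $\beta_1^*$, and $z=\operatorname{sign}(\beta_1^*)$. Accordingly $X=(S,Q)$, and $S_i^T$ is the $i$th row of $S$. For a matrix, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ denote the largest $l_1$-norm and the largest $l_2$-norm of a row.

For $\delta>0$, the quantile Huber loss and its score are
$$\rho(x)=\int_0^x\psi(x')\,dx',\qquad \psi(x)=\psi_\delta(x)=\min\{\tau,\max\{\tau-1,x/\delta\}\}.$$
For $\lambda_1,\lambda_2>0$, the SQEN estimator $\widehat\beta$ is the unique minimizer of
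$$\sum_{i=1}^n\rho\big(y_i-(X\beta)_i\big)+n\lambda_1\|\beta\|_1+n\lambda_2\|\beta\|_2^2 .$$
It is characterized by the KKT condition
$$n^{-1}X^T\psi(y-X\widehat\beta)\in\lambda_1\partial\|\widehat\beta\|_1+2\lambda_2\widehat\beta. \tag{2.1}$$
We write $\ell=\max\{1,\delta\}$ and $\sigma^2=\sigma_\delta^2=\max_i\mathbb E\psi(\varepsilon_i)^2$. Note that $0<\sigma^2\le\tau(1-\tau)$ and
$$\tau_0\min\{1,|x|/\delta\}\le|\psi(x)|\le\min\{1,|x|/\delta\}. \tag{2.2}$$

As in [4, 5, 16], we first study a problem restricted to the signal covariates. Let $P(\beta_1)$ be either $\|\beta_1\|_1$ or $z^T\beta_1$, and let $\widehat u\in\mathbb R^s$ minimize
$$\sum_{i=1}^n\rho(\varepsilon_i-S_i^Tu)+n\lambda_1P(\beta_1^*+u)+n\lambda_2\|\beta_1^*+u\|_2^2. \tag{2.3}$$
For the first choice of $P$, the vector $\beta_1^*+\widehat u$ is the oracle regularized estimator of [4]. Put $\widehat\theta=S\widehat u$ and $\widehat a=\psi(\varepsilon-\widehat\theta)$.

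**Proposition 2.1.** *The map $\varepsilon\mapsto\widehat\theta(\varepsilon)$ is continuous. If $\widehat\theta(\varepsilon)\ne\widehat\theta(\varepsilon')$, then $(\varepsilon_i-\varepsilon_i')(\widehat\theta_i(\varepsilon)-\widehat\theta_i(\varepsilon'))>0$ for some $i$.*

*Proof.* Mark the quantities belonging to $\varepsilon'$ by a prime. The monotonicity of $\psi$, the optimality conditions of (2.3) and the monotonicity of $\partial P$ give
$$\|\varepsilon-\varepsilon'\|_1\ge(\widehat a-\widehat a')^T(\varepsilon-\varepsilon')\ge(\widehat a-\widehat a')^T(\widehat\theta-\widehat\theta')\ge2n\lambda_2\|\widehat u-\widehat u'\|_2^2 .$$
Continuity follows. If $\widehat\theta\ne\widehat\theta'$, then $(\widehat a_i-\widehat a_i')(\widehat\theta_i-\widehat\theta_i')>0$ for some $i$. By symmetry we may suppose that both factors are positive. Since $\psi$ is nondecreasing, $\varepsilon_i-\varepsilon_i'>\widehat\theta_i-\widehat\theta_i'>0$. □

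Thus $\widehat\theta$ is a $P_0$-function in the sense of Moré and Rheinboldt [11]. The next theorem turns this into a probability inequality. From now on we write $\varepsilon_i=q_i(W_i)$, where $q_i(w)=\inf\{x:F_i(x)\ge w\}$ and the $W_i$ are independent and uniform on $(0,1)$.

**Theorem 2.2.** *For each $i$ and $\theta\in\mathbb R$, let $g_i(\cdot,\theta)$ be a probability density on $(0,1)$. Suppose that, for every $w$, $g_i(w,\theta)$ is continuous in $\theta$ and $G_i(w,\theta)=\int_0^wg_i(w',\theta)\,dw'$ is nondecreasing in $\theta$. Then*
$$\mathbb E\prod_{i=1}^ng_i(W_i,\widehat\theta_i)\le1 .$$

*Proof.* Let $\vartheta(w)=\widehat\theta(q_1(w_1),\dots,q_n(w_n))$. Divide $(0,1)^n$ into $N^n$ equal cubes. For the cube with center $x$, the integral of $\prod_ig_i(w_i,\vartheta_i(x))$ over the cube equals the volume of the open box
$$\mathcal B(x)=\prod_{i=1}^n\Big(G_i\big(x_i-\tfrac1{2N},\vartheta_i(x)\big),\ G_i\big(x_i+\tfrac1{2N},\vartheta_i(x)\big)\Big)\subset[0,1]^n .$$

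Take two distinct centers $x,x'$. After possibly exchanging them, there is an $i$ with $x_i>x_i'$ and $\vartheta_i(x)\ge\vartheta_i(x')$. This is trivial if $\vartheta(x)=\vartheta(x')$, and otherwise it follows from Proposition 2.1. For this $i$,
$$G_i\big(x_i'+\tfrac1{2N},\vartheta_i(x')\big)\le G_i\big(x_i-\tfrac1{2N},\vartheta_i(x)\big).$$
Hence the boxes are disjoint, and their volumes sum to at most one.

The map $\vartheta$ is continuous almost everywhere, because each $q_i$ is monotone. Letting $N\to\infty$, we obtain the result from Fatou's lemma. □

## 3 Statistical Property

In this section we show that the scores $\widehat a$ are nearly linear in $\widehat u$, with constants that do not depend on $\delta$. We then improve the theorem of [4]. Let $m_i(\theta)=\mathbb E\psi(\varepsilon_i-\theta)$ and $\mu_i=m_i(0)$. The definition of $\psi$ gives
$$m_i(\theta)=\tau-\int_{\tau-1}^{\tau}F_i(\theta+x\delta)\,dx. \tag{3.1}$$

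**Condition 3.1.** There are $M\ge1$, $\Delta\in[0,1]$ and numbers $h_i$ with $M^{-1}\le\ell h_i\le M$ such that, on the interval $|\theta|\le\ell/M$, each $m_i$ is $(M/\ell)$-Lipschitz and
$$|m_i(\theta)-\mu_i+h_i\theta|\le M(\theta/\ell)^2+\Delta .$$

This condition involves no moments of the errors. We verify it for small $\delta$ in Theorem 3.4 and for all $\delta$ in Section 4.

Let $H=\operatorname{diag}(h_1,\dots,h_n)$, fix $t>0$, and define
$$A=\frac{S^THS}{n}+2\lambda_2I,\qquad b=\lambda_1z+2\lambda_2\beta_1^*-\frac{S^T\mu}{n},\qquad d=\frac{\operatorname{tr}(A^{-1}S^THS)}{n}\le s,$$
$$\Lambda^2=\frac1\ell\max_iS_i^TA^{-1}S_i,\qquad r^2=\frac{b^TA^{-1}b}{\ell}+\frac{\sigma^2d+t}{n}+\Delta .$$
We write $\|u\|_A^2=u^TAu$. The matrix $S^TS$ may be singular.

**Theorem 3.1.** *Assume Condition 3.1. There are $c_0,C_0>0$, depending only on $\tau$ and $M$, with the following property. If $\Lambda r\le c_0$, then for either choice of $P$ and every fixed $v\in\mathbb R^n$, with probability at least $1-7e^{-t}$,*

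(1) $\|\widehat u\|_A^2\le C_0\ell r^2$;

(2) $\dfrac1n\big|v^T(\widehat a-\mu+HS\widehat u)\big|\le\big(1+C_0\sqrt{\Lambda r}\big)\dfrac{\sigma\|v\|_2\sqrt{2t}}{n}+C_0\|v\|_\infty r^2$.

Divide $y,\beta^*,\delta$ by $\ell$ and multiply $\lambda_2,h_i$ by $\ell$. This divides $\widehat u$ by $\ell$ and leaves $\widehat a,b,d,\sigma,\Lambda,r,M$ and $\Delta$ unchanged. So it suffices to treat $\ell=1$, which we assume until the proof is complete. Then
$$\|Su\|_2^2\le Mn\|u\|_A^2,\qquad \|Su\|_\infty\le\Lambda\|u\|_A,\qquad\sum_iS_i^TA^{-1}S_i\le Mnd. \tag{3.2}$$
The proof uses two lemmas, of which the first is standard.

**Lemma 3.2.** *Let $V_i(\theta)$ be a function of $(W_i,\theta)$ that vanishes at $\theta=0$ and is $L_i$-Lipschitz in $\theta$, where $L_i=L_i(W_i)\le1$ and $\mathbb EL_i^2\le\sigma^2/\tau_0^2$. There is $C_1=C_1(\tau,M)$ such that, for each $R>0$, with probability at least $1-e^{-t}$,*
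$$Z:=\sup_{\|u\|_A\le R}\frac1n\Big|\sum_i\big(V_i(S_i^Tu)-\mathbb EV_i(S_i^Tu)\big)\Big|\le C_1Rr .$$

*Proof.* Let $e_i$ be independent random signs. The contraction inequality [9, Theorem 4.12] states that
$$\mathbb E\sup_{x\in T}\Big|\sum_i e_i\phi_i(x_i)\Big|\le2\,\mathbb E\sup_{x\in T}\Big|\sum_i e_ix_i\Big|$$
for bounded $T\subset\mathbb R^n$ and 1-Lipschitz $\phi_i$ with $\phi_i(0)=0$. We symmetrize and apply it conditionally on $W$. With (3.2), this gives
$$\mathbb EZ\le\frac{4R}n\,\mathbb E\Big\|A^{-1/2}\sum_ie_iL_iS_i\Big\|_2\le\frac{4R\sigma}{\tau_0}\sqrt{\frac{Md}n}.$$

By the functional Hoeffding inequality [17, Theorem 3.26], a supremum of averages of independent terms exceeds its mean by more than $2L\sqrt{t/n}$ with probability at most $e^{-t}$. Here $L^2$ is the supremum of the average squared lengths of the ranges of the terms. Our $i$th term ranges in an interval of length $2|S_i^Tu|$, so $L^2\le4MR^2$. □

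For the second lemma, put
$$I_i(x)=\big(F_i(x+(\tau-1)\delta),\,F_i(x+\tau\delta)\big].$$
Let $\nu_i(x)$ be the length of this interval, and let
$$D_i(w,x)=\int_0^w\big(\mathbf 1\{w'\in I_i(x)\}-\nu_i(x)\big)\,dw' .$$
We have $w\in I_i(x)$ exactly when $q_i(w)-x\in((\tau-1)\delta,\tau\delta]$. Therefore $m_i(\theta)-\mu_i=-\delta^{-1}\int_0^\theta\nu_i(x)\,dx$, and
$$\begin{aligned}\xi_i(w,\theta)&:=\psi(q_i(w)-\theta)-\psi(q_i(w))-m_i(\theta)+\mu_i\\&=-\frac1\delta\int_0^\theta\big(\mathbf 1\{w\in I_i(x)\}-\nu_i(x)\big)\,dx .\end{aligned} \tag{3.3}$$
Also $|\xi_i|\le1$, since $\xi_i(W_i,\theta)$ is a centered variable with range of length at most one.

**Lemma 3.3.** *There are $\theta_0\in(0,1/M)$ and $C_2$, depending only on $\tau$ and $M$, such that for all $i$, $|x|\le\theta_0$ and $w\in[0,1]$,*
$$\nu_i(x)(1-\nu_i(x))\le C_2\delta\sigma^2,\qquad|D_i(w,x)|\le C_2\delta\min\{w,1-w,\sigma^2/2\}.$$

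*Proof.* Drop the index $i$, and set $\delta_0=\tau_0/(6M)$ and $\theta_0=\tau_0\delta_0/2$. Since $\nu$ is right-continuous and $m$ is $M$-Lipschitz, $\nu(x)\le M\delta$. The function $D(\cdot,x)$ is 1-Lipschitz, vanishes at $0$ and $1$, and has total increase $\nu(1-\nu)$. Hence
$$|D(w,x)|\le\min\{w,\ 1-w,\ \nu(x)(1-\nu(x))\}. \tag{3.4}$$

*Case 1: $\delta>\delta_0$.* If $W\notin I(x)$, then $|\varepsilon|\ge\tau_0\delta/2$ and so $|\psi(\varepsilon)|\ge\tau_0/2$. Thus $1-\nu(x)\le4\sigma^2/\tau_0^2$. Both claims follow from this bound, (3.4) and $1<\delta/\delta_0$.

*Case 2: $\delta\le\delta_0$.* Now $\sigma^2\ge\tau_0^2(1-\nu(0))\ge\tau_0^2/2$, which gives the first claim.

By (3.1), $\tau-m(x)$ lies between the endpoints of $I(x)$. For $x=0$ so does $\tau$, whence $|\mu|\le M\delta$. It follows that both endpoints of $I(x)$ are within $2M\delta+M\theta_0\le\tau_0/2$ of $\tau$.

If $\min\{w,1-w\}\le\tau_0/2$, we therefore have $|D(w,x)|=\nu(x)\min\{w,1-w\}$. For all other $w$ we use $|D(w,x)|\le\nu(x)$. In both situations $|D(w,x)|\le(2M\delta/\tau_0)\min\{w,1-w\}$. The second claim follows because $\sigma$ is bounded below. □

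*Proof of Theorem 3.1.* Put $R=4(1+\sqrt M+C_1)r$ and $\bar\theta=\Lambda R$. Choose $c_0$ so small that $\bar\theta\le\min\{\theta_0,\,1/C_2,\,1/(2M^2)\}$. We may assume $v\ne0$.

*Step 1: localization.* We use the usual convexity argument, as in [5]. The function
$$V_i(\theta)=\rho(\varepsilon_i-\theta)-\rho(\varepsilon_i)-\rho(-\theta)$$
has Lipschitz constant at most $\min\{1,|\varepsilon_i|/\delta\}$, so Lemma 3.2 applies by (2.2). The nonrandom term $\rho(-\theta)$ disappears on centering. For $|\theta|\le\bar\theta$, Condition 3.1 gives
$$\mathbb E[\rho(\varepsilon_i-\theta)-\rho(\varepsilon_i)]=-\int_0^\theta m_i(x)\,dx\ge-\mu_i\theta+\frac{h_i\theta^2}2-\frac{M|\theta|^3}3-\Delta|\theta| .$$
Moreover $P(\beta_1^*+u)-P(\beta_1^*)\ge z^Tu$.

Let $\mathcal J(u)$ be the objective (2.3) divided by $n$. With probability at least $1-e^{-t}$, every $u$ with $\|u\|_A=R$ satisfies
$$\mathcal J(u)-\mathcal J(0)\ge b^Tu+\frac{R^2}2-\frac{M^2\bar\theta R^2}3-\sqrt M\Delta R-C_1Rr\ge\frac{R^2}3-\frac{R^2}4>0 .$$
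Here we used $b^Tu\ge-rR$ and $\Delta\le\sqrt\Delta\le r$. By convexity, $\|\widehat u\|_A\le R$. This proves (1) and gives $\|\widehat\theta\|_\infty\le\bar\theta$.

*Step 2: the random remainder.* We add a correction to $\xi_i$ so that Theorem 2.2 applies. Let $[\theta]$ be the projection of $\theta$ onto $[-\bar\theta,\bar\theta]$, and define
$$\zeta(w)=\mathbf 1\{w\le\sigma^2/2\}-\mathbf 1\{w>1-\sigma^2/2\},$$
$$\chi_i^\pm(w,\theta)=\pm v_i\,\xi_i(w,[\theta])+C_2|v_i|\,\zeta(w)\,[\theta].$$
Each $\chi_i^\pm(\cdot,\theta)$ has integral zero. Since $\int_0^w\zeta=\min\{w,1-w,\sigma^2/2\}$, formula (3.3) and Lemma 3.3 show that $\int_0^w\chi_i^\pm(w',\theta)\,dw'$ is nondecreasing in $\theta$.

For all $\theta$ we have $|\chi_i^\pm(W_i,\theta)|\le|v_i|Y_i$, where
$$Y_i=\sup_{|\theta|\le\bar\theta}|\xi_i(W_i,\theta)|+C_2\bar\theta|\zeta(W_i)|\le2 .$$
The $Y_i$ are independent. By (3.3) and Lemma 3.3,
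$$\mathbb EY_i\le\frac1\delta\int_{-\bar\theta}^{\bar\theta}2\nu_i(x)(1-\nu_i(x))\,dx+C_2\bar\theta\sigma^2\le5C_2\bar\theta\sigma^2 .$$
Apply $\mathbb Ee^U\le e^{2\mathbb EU}$, valid for $0\le U\le1$, to $U=v_i^2Y_i^2/(4\|v\|_\infty^2)$. By Markov's inequality, with probability at least $1-e^{-t}$,
$$\sum_iv_i^2Y_i^2\le\mathcal V:=20C_2\bar\theta\sigma^2\|v\|_2^2+16\|v\|_\infty^2t .$$

Let $\omega=\sqrt{t/\mathcal V}$. Then $|\omega\chi_i^\pm|\le1/2$, and $g_i=1+\omega\chi_i^\pm$ satisfies the hypotheses of Theorem 2.2. We pass from the product to a sum by a logarithmic bound, in the manner of Catoni [3]. With probability at least $1-2e^{-t}$, both signs satisfy
$$\sum_i\log\big(1+\omega\chi_i^\pm(W_i,\widehat\theta_i)\big)\le t .$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\sum_i\chi_i^\pm(W_i,\widehat\theta_i)\le t/\omega+\omega\mathcal V=2\sqrt{t\mathcal V}.$$

To remove the correction, apply Lemma 3.2 to the centered functions $|v_i|\zeta(W_i)[\theta]/\|v\|_\infty$, with $L_i=|\zeta(W_i)|$. Outside one more event of probability $e^{-t}$,
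$$\Big|\sum_iv_i\xi_i(W_i,\widehat\theta_i)\Big|\le2\sqrt{t\mathcal V}+C_1C_2n\|v\|_\infty Rr\le C\sigma\|v\|_2\sqrt{\Lambda rt}+Cn\|v\|_\infty r^2, \tag{3.5}$$
where $C=C(\tau,M)$.

*Step 3: conclusion.* Decompose
$$\widehat a_i-\mu_i+h_i\widehat\theta_i=\big(\psi(\varepsilon_i)-\mu_i\big)+\xi_i(W_i,\widehat\theta_i)+\big(m_i(\widehat\theta_i)-\mu_i+h_i\widehat\theta_i\big),$$
multiply by $v_i$ and sum. By Bernstein's inequality, the first sum is at most $\sigma\|v\|_2\sqrt{2t}+\|v\|_\infty t$ in absolute value, with probability at least $1-2e^{-t}$. The second is bounded by (3.5). The third is at most $n\|v\|_\infty(M^2R^2+\Delta)$ in absolute value. This proves (2), and the failure probabilities add up to $7e^{-t}$. □

We now return to the setting of [4], whose assumptions on the errors and on $S$ imply the following.

**Condition 3.2.** The errors have densities $f_i$. For $|x|\le c_1$, these are uniformly bounded away from $0$ and $\infty$, and $|F_i(x)-F_i(0)-xf_i(0)|\le c_2x^2$. With $h_i=f_i(0)$, the eigenvalues of $n^{-1}S^THS$ are at least $\lambda_l>0$.

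**Theorem 3.4.** *Assume Condition 3.2. There are $C_*\ge 1$ and $c_*>0$, depending only on $\tau$ and the constants in that condition, with the following property. Let $\gamma=C_*(\sqrt s\lambda_1+2\lambda_2\|\beta_1^*\|_2)$, and suppose that*
$$\lambda_1\ge2\sqrt{\frac{\log p}n},\qquad\Big\|\frac1nQ^THS\Big\|_{2,\infty}\le\frac{\lambda_1}{2\gamma},\qquad\kappa\gamma^2\le c_*\lambda_1,\qquad\delta\le c_*\lambda_1 .$$
*Then, with probability at least $1-7p\exp(-n\lambda_1^2/4)$, the estimator $\widehat\beta=(\widehat\beta_1^T,\widehat\beta_2^T)^T$ satisfies*

(1) *$\widehat\beta_2=0$, and $\widehat\beta_1$ is the oracle regularized estimator;*

(2) $\|\widehat\beta_1-\beta_1^*\|_2\le\gamma$.

*Proof.* The hypotheses give $\lambda_1\le c_*$ and $\delta\le c_*^2$. For small $c_*$ we thus have $\ell=1$. By (3.1), Condition 3.1 holds with a constant $M$ and $\Delta=3c_2\delta^2$, and $|\mu_i|\le M\delta$.

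Take $P=\|\cdot\|_1$ and $t=n\lambda_1^2/4$. We have $\|A^{-1/2}S^T\mu/n\|_2\le M^{3/2}\delta$ by (3.2), and $d/n\le s\lambda_1^2$. Hence $r\le C\gamma/C_*$, with $C$ independent of $C_*$. Fix $C_*$ so large that $r\le\gamma$ and $C_0r^2\le\lambda_l\gamma^2$. Then
$$\Lambda r\le\frac{\kappa\sqrt s\,\gamma}{\sqrt{\lambda_l}}\le\frac{\kappa\gamma^2}{\lambda_1\sqrt{\lambda_l}}\le\frac{c_*}{\sqrt{\lambda_l}} .$$

For small $c_*$ we may apply Theorem 3.1 with $v=X_j$ for every $j>s$. With the stated probability, $\|\widehat u\|_2\le\gamma$ and, since $\sigma\le1/2$,
$$\frac1n|X_j^T\widehat a|\le M\delta+\frac{\lambda_1}2+\big(1+C_0\sqrt{\Lambda r}\big)\frac{\lambda_1}{\sqrt8}+C_0\kappa\gamma^2\qquad(j>s).$$
The right side is less than $\lambda_1$ when $c_*$ is small. So $(\beta_1^*+\widehat u,0)$ satisfies (2.1). □

Theorem 3.4 removes the hypothesis $\gamma_ns^{3/2}\kappa^2(\log_2n)^2=o(n\lambda_1^2)$ from [4, Theorem 3.2], where $\gamma_n$ is the error bound of that theorem. It also quantifies how small $\delta$ should be. For the choice $\lambda_1>2\sqrt{(1+c)(\log p)/n}$ of [4], the failure probability is at most $7p^{-c}$. This is the order in [4, Lemma 3.3], on which the theorem of [4] rests, although that theorem is stated with $O(n^{-cs})$.

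The bound on $\kappa\gamma^2$ is already used in [4, (3.28)]. When $\lambda_2\|\beta_1^*\|_2=O(\sqrt s\lambda_1)$, it only asks that $\kappa s\lambda_1$ be small. The admissible range of $\lambda_1$ is then nonempty as soon as $n\ge C\kappa^2s^2\log p$.

## 4 Optimal Smoothing

In this section we let $\delta$ be arbitrary. We first give a sufficient condition for sign recovery, then a converse, and finally the best choice of $\delta$.

**Condition 4.1.** The errors have a common Lipschitz density $f$ with $f(0)>0$ and $\sup_x|x|f(x)<\infty$. Every column of $X$ sums to zero.

The normal, Laplace, Student and symmetric stable laws, shifted to have $\tau$th quantile zero, satisfy this condition. Centering gives $X^T\mu=0$, so smoothing causes no bias. The random design version of this observation appears in [12, Remark 2.2].

Condition 4.1 implies Condition 3.1 for all $\delta>0$, with $\Delta=0$, a constant $M=M(f,\tau)$, and
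$$h_i=h:=\delta^{-1}\Pr\big((\tau-1)\delta<\varepsilon_1\le\tau\delta\big).$$
To see this, note that $\ell h$ is positive and continuous in $\delta$, with limits $f(0)$ at zero and $1$ at infinity. By (3.1), $m'(0)=-h$, the function $m'$ has the Lipschitz bound of $f$, and
$$|m'(\theta)|\le\min\{\|f\|_\infty,1/\delta\}\le M/\ell\qquad(\theta\in\mathbb R). \tag{4.1}$$
For $\delta>1$ and $|\theta|\le\tau_0\delta/2$, we also have
$$|m''(\theta)|=\delta^{-1}|f(\theta+\tau\delta)-f(\theta+(\tau-1)\delta)|\le M/\delta^2 .$$

Write $L=\log p$, and define
$$\Gamma=\frac{S^TS}n+\frac{2\lambda_2}hI,\qquad B=\frac{Q^TS}n\Gamma^{-1},\qquad\widetilde z=z+\frac{2\lambda_2}{\lambda_1}\beta_1^*,\qquad\bar\beta=\beta_1^*-\frac{\lambda_1}h\Gamma^{-1}\widetilde z .$$
The role of the sparsity is played by
$$k=\max\big\{\widetilde z^T\Gamma^{-1}\widetilde z,\ d,\ \kappa^{-2}\max_iS_i^T\Gamma^{-1}S_i\big\}.$$
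Fix $K\ge1$ and $\eta\in(0,1)$. In this section $c,C,p_0$ and the constants implied by $\asymp$ are positive and depend only on $f,\tau,K,\eta$.

**Theorem 4.1.** *Assume Condition 4.1, $\|B\|_\infty\le K$ and $\|B\widetilde z\|_\infty\le1-\eta$. There are $c,C$ such that the following holds for every $\delta>0$. If*
$$C\Big(\sigma_\delta\sqrt{\frac Ln}+\frac{\kappa L}n\Big)\le\lambda_1\le\frac c{\kappa k}\qquad\text{and}\qquad\min_{j\le s}z_j\bar\beta_j>\frac{\lambda_1}h\|\Gamma^{-1}\|_\infty,$$
*then, with probability at least $1-7/p$,*
$$\operatorname{sign}(\widehat\beta)=\operatorname{sign}(\beta^*)\qquad\text{and}\qquad\|\widehat\beta_1-\bar\beta\|_\infty\le\frac{\lambda_1}h\|\Gamma^{-1}\|_\infty .$$

*Proof.* We follow the witness construction of [16]. Take $P(\beta_1)=z^T\beta_1$ and $t=2L$. Then $A=h\Gamma$ and $b=\lambda_1\widetilde z$. For $C\ge2$ we get $r^2\le(M+1)k\lambda_1^2+2L/n$ and $\Lambda^2\le M\kappa^2k$. With $c'=(M+1)c+2/C$, it follows that
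$$\kappa r^2\le c'\lambda_1,\qquad\Lambda^2r^2\le Mcc' . \tag{4.2}$$

Put $e=\widehat a-\mu+hS\widehat u$. The optimality condition of (2.3) reads $h\Gamma\widehat u=n^{-1}S^Te-\lambda_1\widetilde z$. Consequently
$$\beta_j^*+\widehat u_j=\bar\beta_j+\frac{v_j^Te}n\quad(j\le s),\qquad\frac{X_j^T\widehat a}n=\lambda_1(B\widetilde z)_{j-s}+\frac{v_j^Te}n\quad(j>s).$$
Here $v_j$ is the $j$th column of $h^{-1}S\Gamma^{-1}$ for $j\le s$, and $v_j=(I-n^{-1}S\Gamma^{-1}S^T)X_j$ for $j>s$.

For $j\le s$, both $\|v_j\|_2/\sqrt n$ and $\|v_j\|_\infty/\kappa$ are at most $\|\Gamma^{-1}\|_\infty/h$. For $j>s$, we have $\|v_j\|_\infty\le(1+K)\kappa$. We also have $\|v_j\|_2\le\sqrt n$, because $I-n^{-1}S\Gamma^{-1}S^T$ is a contraction.

Choose $c$ small and $C$ large. By (4.2) and Theorem 3.1, with probability at least $1-7/p$,
$$\frac{|v_j^Te|}n\le\frac{\lambda_1}h\|\Gamma^{-1}\|_\infty\quad(j\le s),\qquad\frac{|v_j^Te|}n\le\eta\lambda_1\quad(j>s).$$
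On this event $\beta_1^*+\widehat u$ has sign vector $z$, and $(\beta_1^*+\widehat u,0)$ satisfies (2.1). □

The bound on $B\widetilde z$ is the elastic irrepresentable condition of [7]. Unlike [4], Theorem 4.1 allows collinear signal covariates, and even $s>n$. For example, let $S$ consist of $k_0$ mutually orthogonal groups of $s_0$ columns, and let $Q^TS=0$. Suppose that all row sums of $S^TS/n$ equal $\varrho s_0$ with $\varrho\ge1/2$. Take $\lambda_2=hs_0$ and $\beta_j^*=8\lambda_1/(hs_0)$ for $j\le s$. Then
$$\widetilde z_j=17,\qquad\|\Gamma^{-1}\|_\infty\le\frac1{s_0},\qquad\bar\beta_j\ge\frac{1.2\,\lambda_1}{hs_0},\qquad k\le145k_0 .$$
So the number of groups replaces $s$.

For the worst-case analysis, let $\mathcal D$ be the class of centered, normalized designs with entries bounded by $\kappa$ and
$$\|(S^TS/n)^{-1}\|_\infty\le K,\qquad\|Q^TS(S^TS)^{-1}\|_\infty\le1-\eta .$$
Suppose that $X\in\mathcal D$ and
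$$0<\lambda_2\le c\min\{1/\ell,\ \lambda_1/\|\beta^*\|_\infty\}. \tag{4.3}$$
For small $c$ we have $\|\widetilde z\|_\infty\le1+2c\le2$. A Neumann series gives $\|\Gamma^{-1}\|_\infty\le2K$ and $\|B\|_\infty\|\widetilde z\|_\infty\le1-\eta/2$, and hence $k\le8Ks$. By Theorem 4.1, the conditions
$$C\Big(\sigma_\delta\sqrt{\frac Ln}+\frac{\kappa L}n\Big)\le\lambda_1\le\frac c{\kappa s},\qquad\min_{j\le s}|\beta_j^*|\ge C\ell\lambda_1 \tag{4.4}$$
then ensure sign recovery and $\|\widehat\beta-\beta^*\|_\infty\le C\ell\lambda_1$, with probability at least $1-7/p$. The range of $\lambda_1$ in (4.4) is nonempty when
$$n\ge C\kappa^2(s+s^2\sigma_\delta^2)\log p .$$

The next theorem gives the converse, on one explicit design that does not depend on the tuning parameters.

**Theorem 4.2.** *Let the errors satisfy Condition 4.1, and let $\kappa\ge4$, $p\ge\max\{2s,p_0\}$ and $n\ge\kappa^2sL$. There is $X^0\in\mathcal D$ with $S^TS=nI$ and $Q^TS=0$ that has the following property. Let $\beta_1^*=\beta\mathbf 1$ with $\beta>0$. If nonrandom $\delta,\lambda_1,\lambda_2$ give $\operatorname{sign}(\widehat\beta)=\operatorname{sign}(\beta^*)$ with probability at least $3/4$, then*

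(1) $\lambda_1\le1/(\kappa s)$;

(2) $\beta\ge c\ell\lambda_1$;

(3) *$\delta\lambda_1\ge c\,\delta'\sigma_{\delta'}\sqrt{L/n}$ for every $0<\delta'\le\delta$ with $n\sigma_{\delta'}^2\ge L$.*

*Proof.* We first construct $S$. Let $O$ be the $s\times s$ cosine matrix with $O_{1j}=1$ and $O_{lj}=\sqrt2\cos(\pi(l-1)(j-\frac12)/s)$ for $l\ge2$. It satisfies $O^TO=sI$ and $O\mathbf 1=(s,0,\dots,0)^T$. Put
$$J=\lceil n/(\kappa^2s)\rceil,\qquad\kappa_0^2=n/(2Js)\in[\kappa^2/4,\kappa^2/2].$$
Form $S$ by stacking $J$ copies of $\kappa_0O$, $J$ copies of $-\kappa_0O$, and zero rows. At most $n/4$ rows are nonzero.

We next construct $Q$. Put $J'=\lfloor\log_2(p-s)\rfloor$ and $N'=\lfloor n/(4J')\rfloor\ge n/(8J')$. Among the zero rows of $S$, choose $J'$ disjoint blocks, each made of $N'$ pairs of rows. Let $\kappa_1^2=n/(2J'N')\in[2,4]$. To each $x\in\{-1,1\}^{J'}$ assign the column that equals $x_l\kappa_1(1,-1)^T$ on every pair of block $l$ and vanishes outside the blocks. These columns, repeated if necessary, form $Q$. The matrix $X^0=(S,Q)$ has the stated properties.

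Let $\Omega$ be the event of sign recovery, and let $a=\psi(y-X^0\widehat\beta)$.

(1) Let $I_+$ and $I_-$ be the sets of first rows of the positive and negative copies of $O$. On $\Omega$, summing (2.1) over $j\le s$ gives
$$\lambda_1\le\frac{\kappa_0}n\Big(\sum_{i\in I_+}a_i-\sum_{i\in I_-}a_i\Big). \tag{4.5}$$
The range of $\psi$ has length one, so the right side is at most $\kappa_0J/n=1/(2\kappa_0s)\le1/(\kappa s)$.

(2) On $\Omega$ the first $s$ estimated coefficients are positive. Hence $a_i\le\psi(\varepsilon_i+\kappa_0s\beta)$ on $I_+$, and $a_i\ge\psi(\varepsilon_i-\kappa_0s\beta)$ on $I_-$. So (4.5) gives $\lambda_1\le Z_1+Z_2$, where
$$Z_1=\frac{\kappa_0}n\Big(\sum_{i\in I_+}\psi(\varepsilon_i)-\sum_{i\in I_-}\psi(\varepsilon_i)\Big),\qquad Z_2=\frac{\kappa_0}n\sum_{\pm}\sum_{i\in I_\pm}\big|\psi(\varepsilon_i\pm\kappa_0s\beta)-\psi(\varepsilon_i)\big| .$$
The variable $Z_1$ is symmetric, and $\mathbb EZ_2\le M\beta/\ell$ by (4.1). The event $\{Z_1\le0,\ Z_2\le8M\beta/\ell\}$ has probability at least $3/8$, so it meets $\Omega$. Thus $\lambda_1\le8M\beta/\ell$.

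(3) On $\Omega$, the residuals on the blocks equal the errors. Therefore (2.1) gives
$$n\lambda_1\ge\|Q^T\psi(\varepsilon)\|_\infty=\kappa_1\sum_{l=1}^{J'}|U_l|, \tag{4.6}$$
where $U_l$ is the sum of the differences $\psi_\delta(\varepsilon_i)-\psi_\delta(\varepsilon_{i'})$ over the pairs $(i,i')$ of block $l$.

Fix $l$, and let $T_\delta$ be the sum of the squares of these differences. The differences are independent and symmetric. Given their absolute values, $U_l$ has second moment $T_\delta$ and fourth moment at most $3T_\delta^2$. By the Paley–Zygmund inequality, $U_l^2\ge T_\delta/2$ with conditional probability at least $1/12$.

The number $\delta|\psi_\delta(x)-\psi_\delta(x')|$ is the length of the part of $[(\tau-1)\delta,\tau\delta]$ lying between $x$ and $x'$. It is nondecreasing in $\delta$, so $\delta^2T_\delta\ge\delta'^2T_{\delta'}$.

Applying the Cauchy–Schwarz inequality to the positive and negative parts of $\psi_{\delta'}(\varepsilon_1)$, we get $(\mathbb E\psi_{\delta'}(\varepsilon_1))^2\le(1-\tau_0)\sigma_{\delta'}^2$. Hence
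$$\mathbb ET_{\delta'}\ge2\tau_0N'\sigma_{\delta'}^2\ge\tau_0/6 .$$
The summands of $T_{\delta'}$ lie in $[0,1]$, so $\operatorname{Var}T_{\delta'}\le\mathbb ET_{\delta'}$. A second use of the Paley–Zygmund inequality gives $\Pr(T_{\delta'}\ge\mathbb ET_{\delta'}/2)\ge c$. Altogether,
$$\Pr\big(\delta|U_l|\ge c\,\delta'\sigma_{\delta'}\sqrt{N'}\big)\ge c .$$

The blocks are independent. If $p_0$ is large, then with probability at least $1/2$ this lower bound on $|U_l|$ holds for at least $cJ'/2$ blocks. That event meets $\Omega$. Since $J'\asymp L$, statement (3) follows from (4.6). □

Under the assumptions of Theorem 4.2, sign recovery with probability $3/4$ forces
$$n\ge c\,\kappa^2s^2\sigma_\delta^2\log p ,$$
whatever $\beta,\lambda_1,\lambda_2$ are. If $n\sigma_\delta^2\ge L$, this follows from (1) and (3) with $\delta'=\delta$. Otherwise it follows from $n\ge\kappa^2sL$.

For bounded $\delta$ we have $\sigma_\delta\asymp1$. The design $X^0$ satisfies Condition 3.2 and $Q^THS=0$. Moreover, the conclusions of Theorem 3.4 imply sign recovery when $\beta>\gamma$. Hence the order $\kappa^2s^2\log p$ in that theorem cannot be lowered.

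A larger $\delta$ reduces $\sigma_\delta$ and with it the required sample size, but it increases the required signal. The last theorem balances the two effects.

**Theorem 4.3.** *Assume Condition 4.1. Suppose either that $0<\alpha<2$ and $\Pr(|\varepsilon_1|>x)\asymp x^{-\alpha}$ for $x\ge1$, or that $\alpha=2$ and $\mathbb E\varepsilon_1^2<\infty$. Let $\kappa\ge4$, $p\ge\max\{2s,p_0\}$ and $n\ge C\kappa^2s\log p$, and put*
$$N=\max\Big\{1,\frac{\kappa^2s^2\log p}n\Big\},\qquad\beta_{\rm crit}=N^{1/\alpha-1/2}\sqrt{\frac{\log p}n}.$$

(1) *There are $\delta\asymp N^{1/\alpha}$ and $\lambda_1\asymp\sqrt{L/(nN)}$ such that, for every $X\in\mathcal D$, every $\beta^*$ with $\min_{j\le s}|\beta_j^*|\ge C\beta_{\rm crit}$ and every $\lambda_2$ satisfying (4.3),*
$$\Pr\Big(\operatorname{sign}(\widehat\beta)=\operatorname{sign}(\beta^*),\ \|\widehat\beta-\beta^*\|_\infty\le C\beta_{\rm crit}\Big)\ge1-\frac7p .$$

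(2) *If $X=X^0$ and $\beta_1^*=\beta\mathbf 1$ with $0<\beta<c\beta_{\rm crit}$, then every nonrandom choice of $\delta,\lambda_1,\lambda_2$ recovers the signs with probability less than $3/4$.*

*Proof.* By (2.2), uniformly in $\delta>0$,
$$\sigma_\delta^2\asymp\delta^{-2}\int_0^\delta x\Pr(|\varepsilon_1|>x)\,dx\asymp\ell^{-\alpha}. \tag{4.7}$$

(1) Let $\lambda=\sqrt{L/(nN)}=\min\{\sqrt{L/n},\,1/(\kappa s)\}$. Take $\lambda_1=c\lambda$, with $c$ from (4.4), and $\delta=(TN)^{1/\alpha}$ with a constant $T\ge1$. By (4.7), $\sigma_\delta\sqrt{L/n}\asymp T^{-1/2}\lambda$. The assumption $n\ge C\kappa^2sL$ gives $\kappa L/n\le C^{-1/2}\lambda$. So $\lambda_1$ lies in the range (4.4) once $T$ and the constant in the sample size assumption are large. Since $\ell\lambda_1\asymp\beta_{\rm crit}$, the claim follows.

(2) Suppose that the probability is at least $3/4$. Choose $c_3>0$ such that $\sigma_\delta^2\ge c_3\ell^{-\alpha}$ for all $\delta$, and put $\delta_1=(c_3n/L)^{1/\alpha}$. For large $C$ we have $\delta_1\ge1$, and every $\delta'\le\delta_1$ satisfies $n\sigma_{\delta'}^2\ge L$.

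If $\delta\le\delta_1$, Theorem 4.2(3) with $\delta'=\delta$ gives $\lambda_1\ge c\ell^{-\alpha/2}\sqrt{L/n}$. Theorem 4.2(1) and $\ell\ge1$ then give $\ell^\alpha\ge cN$. By Theorem 4.2(2),
$$\beta\ge c\,\ell^{1-\alpha/2}\sqrt{L/n}\ge c\beta_{\rm crit}.$$

If $\delta>\delta_1$, parts (2) and (3) of Theorem 4.2 with $\delta'=\delta_1$ give $\beta\ge c\,\delta_1^{1-\alpha/2}\sqrt{L/n}$. Since $\delta_1^\alpha=c_3n/L\ge c_3N$, we again obtain $\beta\ge c\beta_{\rm crit}$. □

For errors with finite variance, SQEN therefore recovers signals of order $\sqrt{(\log p)/n}$ from $n\asymp\kappa^2s\log p$ observations. For Cauchy errors the threshold is
$$\beta_{\rm crit}\asymp\sqrt{\frac{\log p}n}+\frac{\kappa s\log p}n .$$

## 5 Concluding Remarks

We have found, up to constants, the sample size and the signal strength that SQEN needs for variable selection on fixed designs in the range $n\gtrsim\kappa^2s\log p$. Smoothing was introduced in [4] for computational reasons, but it also has a statistical role. When $\kappa^2s\log p\ll n\ll\kappa^2s^2\log p$, every bounded $\delta$ fails on some design with $S^TS=nI$ and $Q^TS=0$, while a suitably growing $\delta$ succeeds on all of $\mathcal D$.

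The lower bounds concern SQEN with nonrandom tuning, and they are not minimax bounds over all estimators. The results of Section 4 use identically distributed errors, since a large $\delta$ can change the target of estimation under heterogeneous asymmetric errors. The optimal $\delta$ depends on $s$ and $\alpha$, and choosing it from the data remains to be studied.
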